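\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,geometry,framed,hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Id}{Id}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
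\newcommand{\bv}{\mathbf v}
\newcommand{\br}{\mathbf r}
\newcommand{\bt}{\mathbf t}
\newcommand{\be}{\mathbf e}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries Anchored primal-dual splitting with optimal last-iterate rates for distributed min-max problems under uncoordinated linesearches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex-concave min-max problems whose nonsmooth terms and continuously differentiable saddle functions are spread over a network of agents. We propose an anchored primal-dual method in which each agent sends one vector per iteration to its neighbours and selects its stepsize in private. The iterates converge to a saddle point. At the last iterate, the consensus error, the optimality residual and the gap function are $o(1/N)$, and they satisfy explicit $\mathcal O(1/N)$ bounds for every $N$, regardless of when the stepsizes change. The bound on the consensus error is optimal up to an absolute constant. An agent with a locally Lipschitz gradient needs two proximal-gradient steps per iteration, plus logarithmically many rejected trials over the entire run. An agent whose gradient is only continuous uses a finite local loop, and the rates in communication rounds are unaffected. The proof combines a Lyapunov function that cannot increase when stepsizes decrease with an a priori bound on the iterates derived from the consensus structure.
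\end{abstract}

\paragraph{Keywords} decentralised optimisation, min-max problems, anchoring, last-iterate convergence, variable metric, backtracking
\paragraph{MSC2020} 68W15, 90C47, 47H05, 65K15

\section{Introduction}

This paper concerns the speed at which a network without any stepsize coordination can solve the following problem.

\begin{problem}\label{p:mm}
Let $n\geq2$. For $i\in\{1,\ldots,n\}$, let $f_i:\R^p\to(-\infty,+\infty]$ and $g_i:\R^q\to(-\infty,+\infty]$ be proper, lower semicontinuous (lsc) and convex. Let $\phi_i:\R^p\times\R^q\to\R$ be differentiable and convex-concave on $\dom f_i\times\dom g_i$, with $\nabla\phi_i$ continuous on $\overline{\dom}\,f_i\times\overline{\dom}\,g_i$. Find a saddle point of
\[
\min_{x\in\R^p}\max_{y\in\R^q}\ \sum_{i=1}^n\bigl(f_i(x)+\phi_i(x,y)-g_i(y)\bigr).
\]
\end{problem}

Agent $i$ has access to $\nabla\phi_i$ and to the proximity operators of $f_i$ and $g_i$, and it talks only to its neighbours. For gradients with known global Lipschitz constants, decentralised methods were given by Malitsky and Tam~\cite{MT} and, with fixed heterogeneous stepsizes, by Tam, Timms and Zhang~\cite{TTZ}. Nguyen-Trung, Necoara and Tran-Dinh~\cite{NNT} obtained $\mathcal O(1/N)$ and $o(1/N)$ last-iterate rates. They use a common fixed stepsize for globally Lipschitz operators, and fixed heterogeneous stepsizes for cocoercive ones; see also~\cite{PTT} for minimisation. The adaptive methods for minimisation in~\cite{ADT,CKS,Soe} need no Lipschitz constants, but their agents exchange scalars in order to agree on stepsizes.

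Our starting point is the theorem of Atenas, Dao, Tam and Torregrosa-Bel\'en~\cite[Theorem~6.4]{ADTT}. For locally Lipschitz gradients with unknown moduli, it gives convergence of the iterates and an \emph{ergodic} $\mathcal O(1/N)$ rate. Each trial of their linesearch requires a sum over the whole network, and they leave the removal of this coordination open. Merely continuous operators are treated, with one centrally chosen stepsize, by the subsequent primal-dual method of~\cite{ABGR} and by the anchored method of~\cite{SZZ}.

Our main result, Theorem~\ref{t:main}, improves~\cite[Theorem~6.4]{ADTT} as follows.
\begin{enumerate}[label=(\roman*)]
\item The rate holds at the \emph{last iterate}, is $o(1/N)$, and also covers the optimality residual. It comes with explicit $\mathcal O(1/N)$ bounds for all $N\geq1$. The bound on the consensus error is optimal within a factor of $12$ (Proposition~\ref{p:lower}).
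\item These rates need no coordination. Stepsizes and linesearch quantities are never transmitted, and no eigenvalue of a mixing matrix is used.
\item Under the hypotheses of~\cite{ADTT}, $N$ iterations cost agent $i$ at most $2N+2\log_2(1+6\tau_i^0L_i)$ gradient evaluations. Here $\tau_i^0$ is its initial stepsize and $L_i$ is its own Lipschitz modulus on an explicit ball.
\item Continuity of the gradients suffices for (i) and (ii), at the price of a finite local loop between communications. If all agents use this loop, the bounds involve no smoothness constant.
\end{enumerate}
Thus last-iterate rates of the order found in~\cite{NNT} are attained without global Lipschitz continuity, known constants or a common stepsize. We derive the result from a study of the following inclusion.

\begin{problem}\label{p:mi}
Let $\cH$ be a finite-dimensional real Hilbert space and $n\geq2$. For $i\in\{1,\ldots,n\}$, let $A_i=\partial h_i$, where $h_i:\cH\to(-\infty,+\infty]$ is proper, lsc and convex. Let $B_i$ be a continuous map from $X_i:=\overline{\dom}\,A_i$ to $\cH$ that is monotone on $\dom A_i$. With $T_i:=A_i+B_i$,
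\[
\text{find }z\in\cH\text{ such that }0\in\sum_{i=1}^nT_i(z).
\]
\end{problem}

Private stepsizes create two difficulties. First, they define the metric of the algorithm. When one agent halves its stepsize, the squared distance to a solution in this metric can double, so the usual Lyapunov functions jump. Restarting the analysis after the last jump gives no explicit rate, because that jump may come arbitrarily late. We use a Lyapunov function in which the metric enters only through squared \emph{dual} norms, and these decrease with the stepsizes. Secondly, local smoothness leads to a circular argument. A small stepsize at one agent weakens the bound on the iterates of the others, whose moduli may then be larger and force even smaller stepsizes. Proposition~\ref{p:ball} breaks the circle by confining the iterates to a ball that does not depend on how the stepsizes decrease.

These two steps are the new part of the analysis. The other ingredients have the following origins. Anchoring is due to Halpern~\cite{Hal} and was combined with extragradient steps in~\cite{YR}. Moving anchors appear in~\cite{ACS,YZ}, with a linesearch in~\cite{YZ}, and our passage from $\mathcal O$ to $o$ follows the pattern of~\cite{BCN,YZ}. Storing a sum of residuals and rescaling it by the current metric is the idea behind dual averaging~\cite{Nes,DHS}. The predictor, and its analysis by cyclic monotonicity, are adapted from~\cite{COZ,TD}. The primal-dual metric and its diagonal scaling come from~\cite{HY,PC}, and updating the dual variable before the linesearch follows~\cite{ADTT}. Relative error tests go back to~\cite{SS}; see~\cite{ALN} for primal-dual splitting and~\cite{JY} for anchored extra-proximal methods. Trading communication for local steps is in the spirit of~\cite{LLZ}.

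Section~\ref{s:not} fixes notation and Section~\ref{s:ex} gives an example. Section~\ref{s:ref} passes to a primal-dual inclusion, for which Section~\ref{s:alg} presents and analyses the algorithm. Section~\ref{s:mm} contains the main theorem and the lower bound, and Section~\ref{s:end} lists limitations.

\section{Notation and preliminary facts}\label{s:not}

Elements of $\cH^n$ are written $\bz=(z_1,\ldots,z_n)$, and $\cD:=\{\bz\in\cH^n:z_1=\cdots=z_n\}$. The closed ball with centre $z$ and radius $r$ is $\mathbb B(z,r)$. For a positive definite operator $P$, we set $\|\omega\|_P^2:=\ip{P\omega}{\omega}$. Empty sums are zero. Our terminology for monotone operators is that of~\cite{BC}.

Let $C$ be maximally monotone and $\lambda,\lambda'>0$. The resolvent $J_{\lambda C}:=(\Id+\lambda C)^{-1}$ is nonexpansive with values in $\dom C$, and $J_{\lambda\partial h}=\prox_{\lambda h}$. We have $J_{\lambda C}(z-\lambda a)=J_{\lambda(C+a)}(z)$ for every vector $a$, and $J_{\lambda C}(z)\to z$ as $\lambda\downarrow0$ if $z\in\dom C$. The identity $J_{\lambda C}(z)=J_{\lambda'C}\bigl(z+(\lambda'/\lambda-1)(z-J_{\lambda C}(z))\bigr)$ gives
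\begin{equation}\label{e:res}
\|J_{\lambda'C}(z)-J_{\lambda C}(z)\|\leq|1-\lambda'/\lambda|\,\|z-J_{\lambda C}(z)\|.
\end{equation}
A locally Lipschitz map is Lipschitz on compact subsets of its domain. If nonnegative sequences satisfy $a_{k+1}+b_k\leq a_k+c_k$ and $\sum_kc_k<\infty$, then $(a_k)$ converges and $\sum_kb_k<\infty$~\cite[Lemma~5.31]{BC}.

Each $T_i$ in Problem~\ref{p:mi} is maximally monotone. Indeed, $B_i$ is continuous and monotone on the closed convex set $X_i$, so its sum with the normal cone $N_{X_i}$ is maximally monotone~\cite[Theorem~3]{Roc}. In finite dimensions, the sum of two maximally monotone operators is maximally monotone when the relative interiors of their domains meet~\cite[Theorem~2]{Roc}. This applies to $T_i=A_i+(B_i+N_{X_i})$.

\section{Application to regression with heterogeneous noise}\label{s:ex}

The next model extends~\cite[Example~3.2]{ADTT}, in which every exponent equals $4$.

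\begin{example}
Agent $i$ holds samples $(a_{ij},b_{ij})\in\R^p\times\R$ and an affine map $\psi_i:\R^p\to\R^q$. It picks an exponent $s_i>1$ suited to its noise, large for light tails and close to $1$ for heavy tails. Sparse regression under the constraint $\sum_i\psi_i(x)\leq0$ has a Lagrangian of the form in Problem~\ref{p:mm}, with $f_i$ a positive multiple of $\|\cdot\|_1$, $g_i$ the indicator function of $\R^q_+$, and
\[
\phi_i(x,y)=\frac1{s_i}\sum_j|\ip{a_{ij}}{x}-b_{ij}|^{s_i}+\ip{y}{\psi_i(x)}.
\]
The gradient is locally Lipschitz when $s_i\geq2$. When $s_i<2$ it is continuous but in general not locally Lipschitz. Our method allows both kinds of agent in one network.
\end{example}

\section{Reformulation as a primal-dual inclusion}\label{s:ref}

Problem~\ref{p:mm} gives an instance of Problem~\ref{p:mi} on $\cH=\R^p\times\R^q$ through
\begin{equation}\label{e:inst}
h_i(x,y):=f_i(x)+g_i(y),\qquad B_i(x,y):=\bigl(\nabla_x\phi_i(x,y),-\nabla_y\phi_i(x,y)\bigr).
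\end{equation}
By the first-order optimality conditions, the two problems have the same solutions if
\begin{equation}\label{e:sum}
\partial\Bigl(\sum_if_i\Bigr)=\sum_i\partial f_i\quad\text{and}\quad\partial\Bigl(\sum_ig_i\Bigr)=\sum_i\partial g_i.
\end{equation}
These are the sum rules assumed in~\cite[Proposition~4.1]{ADTT}, written without the product space.

Let $K$ be a self-adjoint linear operator on $\cH^n$ with $\ker K=\cD$. Set $T:=T_1\times\cdots\times T_n$ and
\[
G(\bz,\bu):=\bigl(T(\bz)+K\bu\bigr)\times\{-K\bz\}.
\]
The operator $G$ is monotone and has a closed graph. Since $\range K=\cD^\perp=\{\bt:\sum_it_i=0\}$, the primal parts of its zeros are exactly the points $\bz^*=(z^*,\ldots,z^*)$ with $z^*$ a solution of Problem~\ref{p:mi}. We call a zero $\omega^*=(\bz^*,\bu^*)$ of $G$ a \emph{primal-dual solution}.

Fix positive constants $\nu_1,\ldots,\nu_n$ and $\chi$ such that, for all $\bz\in\cH^n$,
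\begin{equation}\label{e:K}
\|K\bz\|^2\leq\sum_i\nu_i\|z_i\|^2\quad\text{and}\quad\max_{i,l}\|z_i-z_l\|\leq\chi\|K\bz\|.
\end{equation}
In Section~\ref{s:mm}, agent $i$ reads $\nu_i$ from its own mixing weights. The constant $\chi$ is used only in the analysis. One may take $\chi^2=2/\lambda_+$, where $\lambda_+$ is the least positive eigenvalue of $K^2$.

\section{An anchored primal-dual splitting algorithm with private stepsizes}\label{s:alg}

Throughout this section we work in the setting of Problem~\ref{p:mi}, and we write
\[
\rho_k:=\frac{k}{k+2},\qquad\beta_k:=\frac{1-\rho_k}{4}=\frac1{2(k+2)}.
\]

\begin{framed}
\noindent\textbf{Algorithm 1} (Anchored primal-dual splitting with private stepsizes).

\smallskip\noindent
Each agent $i$ chooses $z_i^0\in\dom A_i$ and $\tau_i^0\in(0,1/(2\nu_i)]$, and sets $v_i^0=0$. For $k=0,1,\ldots$:

\smallskip\noindent
$\rhd$ \textbf{Step 1} (Anchoring and communication). Compute
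\begin{align*}
\hat\bz^k&=\rho_k\bz^k+(1-\rho_k)\bz^0,&
\bv^{k+1}&=\rho_k\bv^k+K^2\Bigl(\hat\bz^k+\beta_k\sum_{j=1}^k\bz^j\Bigr),\\
\bb^k&=\bv^{k+1}+\beta_k\sum_{j=1}^k\br^j,&
\bc^k&=\bb^k+\bv^{k+1}-\rho_k\bv^k.
\end{align*}
$\rhd$ \textbf{Step 2} (Private search). For $\tau>0$, the \emph{predictor} of agent $i$ is $\tilde z_i^1(\tau):=z_i^0$ if $k=0$, and otherwise
\[
\tilde z_i^{k+1}(\tau):=J_{\rho_k\tau A_i}\bigl(\hat z_i^k-\tau b_i^k-\rho_k\tau B_i(z_i^k)\bigr).
\]
Using Rule A or Rule B below, agent $i$ finds $\tau\in(0,\tau_i^k]$ and $z,e\in\cH$ such that
\begin{equation}\label{e:test}
e\in T_i(z)+c_i^k+\frac{z-\hat z_i^k}{\tau}\quad\text{and}\quad3\tau\|e\|\leq\|z-\tilde z_i^{k+1}(\tau)\|.
\end{equation}
It sets $(\tau_i^{k+1},z_i^{k+1},e_i^{k+1},\tilde z_i^{k+1})=(\tau,z,e,\tilde z_i^{k+1}(\tau))$ and
\begin{equation}\label{e:r}
r_i^{k+1}=v_i^{k+1}+e-c_i^k-\frac{z-\hat z_i^k}{\tau}.
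\end{equation}
\end{framed}

The sums in Step 1 are updated recursively, so each agent stores a fixed number of vectors. Before the run, each agent picks one of the following rules independently of the others. We denote by $\cI$ the set of agents that pick Rule A.

\paragraph{Rule A (backtracking).} This rule is allowed if $B_i$ is locally Lipschitz on $X_i$. For $\tau=\tau_i^k,\tau_i^k/2,\tau_i^k/4,\ldots$, compute
\[
z(\tau)=J_{\tau A_i}\bigl(\hat z_i^k-\tau c_i^k-\tau B_i(\tilde z_i^{k+1}(\tau))\bigr),\qquad e(\tau)=B_i(z(\tau))-B_i(\tilde z_i^{k+1}(\tau)),
\]
and return the first triple that satisfies the inequality in~\eqref{e:test}.

\paragraph{Rule B (local steps).} This rule is always allowed. Keep $\tau=\tau_i^k$, and let $C:=A_i+c_i^k+(\Id-\hat z_i^k)/\tau$. Each resolvent of $C$ costs one resolvent of $A_i$. Start from $w=\tilde z_i^{k+1}(\tau)$ and $\lambda=\tau$, and repeat the following trial:
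\[
z=J_{\lambda C}\bigl(w-\lambda B_i(w)\bigr),\qquad e=\frac{w-z}{\lambda}+B_i(z)-B_i(w).
\]
If the inequality in~\eqref{e:test} holds, return $(\tau,z,e)$. Otherwise, check whether
\begin{equation}\label{e:inner}
2\lambda\|B_i(z)-B_i(w)\|\leq\|z-w\|.
\end{equation}
If so, replace $w$ by $w^+:=J_{\lambda C}(w-\lambda B_i(z))$ and reset $\lambda=\tau$. If not, halve $\lambda$.

\medskip
Rule B applies the extragradient method~\cite{Kor}, with a linesearch of the kind used in~\cite{Tse}, to a strongly monotone local problem. Under either rule, every trial satisfies the inclusion in~\eqref{e:test}, and $B_i$ is evaluated only on $\dom A_i$.

\subsection{Lyapunov analysis}

We first check that the algorithm is well defined.

\begin{lemma}\label{l:wd}
Each call to Rule A or Rule B ends after finitely many trials.
\end{lemma}
\begin{proof}
Fix $i$ and $k$, and omit these indices.

\emph{Rule A.} We have $\tilde z(\tau)=J_{\tau\tilde C}(\hat z)$, where $\tilde C=\rho_kA+b+\rho_kB(z^k)$ if $k\geq1$ and $\tilde C=0$ if $k=0$. By~\eqref{e:res}, both $\tilde z(\tau)$ and $J_{\tau(A+c)}(\hat z)$ are bounded for $\tau\in(0,\tau_i^k]$. The point $z(\tau)$ lies within $\tau\|B(\tilde z(\tau))\|$ of the latter, so it is bounded too. All trial points therefore lie in a compact subset of $X$, on which $B$ is Lipschitz. Hence the test holds for small $\tau$.

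\emph{Rule B.} Here $C=\partial\hat h$ for a $(1/\tau)$-strongly convex function $\hat h$. Since $T$ is maximally monotone, $C+B$ has a unique zero $z^\dagger$. Let $\Delta:=\|\tilde z-z^\dagger\|$. If $\Delta=0$, the first trial gives $z=z^\dagger$ and $e=0$, and it is returned. Assume $\Delta>0$. Strong monotonicity gives
\begin{equation}\label{e:sm}
\|z-z^\dagger\|\leq\tau\|e\|
\end{equation}
at every trial. Consequently, a trial with $4\tau\|e\|\leq\Delta$ is returned.

Consider a trial at which $w$ is updated. The subgradient inequalities at $z$, $w^+$ and $z^\dagger$, and the monotonicity of $B$, give
\begin{align*}
\lambda\bigl(\hat h(z)-\hat h(w^+)\bigr)&\leq\ip{w-z-\lambda B(w)}{z-w^+},\\
\lambda\bigl(\hat h(w^+)-\hat h(z^\dagger)\bigr)&\leq\ip{w-w^+-\lambda B(z)}{w^+-z^\dagger}-\tfrac{\lambda}{2\tau}\|w^+-z^\dagger\|^2,\\
\lambda\bigl(\hat h(z^\dagger)-\hat h(z)\bigr)&\leq\lambda\ip{B(z^\dagger)}{z-z^\dagger}\leq\lambda\ip{B(z)}{z-z^\dagger}.
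\end{align*}
By~\eqref{e:inner}, $2\lambda\ip{B(z)-B(w)}{z-w^+}\leq\frac14\|z-w\|^2+\|z-w^+\|^2$. Adding the three inequalities and expanding the remaining inner products, we get
\begin{equation}\label{e:fejer}
(1+\lambda/\tau)\|w^+-z^\dagger\|^2\leq\|w-z^\dagger\|^2-\tfrac34\|z-w\|^2.
\end{equation}
In particular, every $w$ lies in $X\cap\mathbb B(z^\dagger,\Delta)$.

Suppose that no trial is returned, so that always $4\tau\|e\|>\Delta$. A trial violating~\eqref{e:inner} has $\|e\|\leq3\|B(z)-B(w)\|$. Since $B$ is uniformly continuous on $X\cap\mathbb B(z^\dagger,\Delta+1)$, there is $\epsilon>0$ such that $\|z-w\|>\epsilon$ at all such trials. For fixed $w\in\dom A$ we have $z\to w$ as $\lambda\downarrow0$, so $w$ is updated infinitely often. At an update with $\lambda=\tau$, we have $\Delta/4<\tau\|e\|\leq\frac32\|z-w\|$. At an update with $\lambda<\tau$, the trial with $2\lambda$ violated~\eqref{e:inner}, and~\eqref{e:res} yields $2\|z-w\|>\epsilon$. Thus $\|z-w\|$ is bounded away from zero along infinitely many updates, which contradicts~\eqref{e:fejer}.
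\end{proof}

Next we put the iteration in primal-dual form. Let $M_k\bz:=(z_i/\tau_i^k)_{i=1}^n$ and
\[
P_k:=\begin{bmatrix}M_k&K\\K&\Id\end{bmatrix},\qquad\|\cdot\|_k:=\|\cdot\|_{P_k},\qquad\|\cdot\|_{k,*}:=\|\cdot\|_{P_k^{-1}}.
\]
The quadratic form of $P_k$ is $\|\bz\|_{M_k}^2-\|K\bz\|^2+\|\bu+K\bz\|^2$, and $K^2\preceq\frac12M_0\preceq\frac12M_k$. Hence $0\prec P_k\preceq P_{k+1}$, so $\|\cdot\|_{k+1,*}\leq\|\cdot\|_{k,*}$. Moreover,
\begin{equation}\label{e:norms}
\|\bz\|_{M_k}^2\leq2\|(\bz,\bu)\|_k^2,\quad\|(\be,0)\|_{k,*}^2\leq2\|\be\|_{M_k^{-1}}^2,\quad\max\{\|\br\|_{M_k^{-1}},\|\bv\|\}\leq\|(\br,\bv)\|_{k,*}
\end{equation}
for all arguments. The second inequality follows from the first because $\|\cdot\|_{k,*}$ is the dual norm of $\|\cdot\|_k$. The third follows by testing against vectors with one zero component.

Define $\bu^0:=0$ and $\bu^{k+1}:=\rho_k\bu^k+K(\hat\bz^k+\beta_k\sum_{j=1}^k\bz^j)$, so that $\bv^k=K\bu^k$. Fix any $\br^0\in T(\bz^0)$, and set
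\begin{gather*}
\omega^k:=(\bz^k,\bu^k),\qquad\gamma^k:=(\br^k,-K\bz^k),\qquad\sigma^k:=\sum_{j=1}^k\gamma^j,\qquad\theta^k:=k\gamma^k+\sigma^k\qquad(k\geq0),\\
\varepsilon^k:=(\be^k,0),\qquad\delta_k:=\|\bz^k-\tilde\bz^k\|_{M_k}\qquad(k\geq1).
\end{gather*}
By~\eqref{e:test} and~\eqref{e:r}, $\bt^k:=\br^k-\bv^k\in T(\bz^k)$, and hence $\gamma^k\in G(\omega^k)$. Equation~\eqref{e:r} and the definition of $\bu^{k+1}$ are the two rows of
\begin{equation}\label{e:compact}
P_{k+1}\bigl(\omega^{k+1}-\rho_k\omega^k-(1-\rho_k)\omega^0\bigr)+\gamma^{k+1}+\beta_k\sigma^k=\varepsilon^{k+1}.
\end{equation}
For $k\geq1$, let $d^k:=(k+1)(\omega^k-\omega^0)-(k-1)(\omega^{k-1}-\omega^0)$. Since $\theta^k=(k+1)\gamma^k+\sigma^{k-1}$, equation~\eqref{e:compact} and telescoping give, respectively,
\begin{equation}\label{e:d}
P_kd^k=(k+1)\varepsilon^k-\tfrac12\theta^k-\tfrac12(k+1)\gamma^k,\qquad k(k+1)(\omega^k-\omega^0)=\sum_{j=1}^kjd^j.
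\end{equation}

The next lemma turns the $n$ private tests into one global estimate.

\begin{lemma}\label{l:pred}
For $k\geq0$, let
\[
Q_k:=\|\gamma^{k+1}-\rho_k\gamma^k-\varepsilon^{k+1}\|_{k+1,*}^2+2\rho_k\ip{\gamma^{k+1}-\gamma^k}{\omega^{k+1}-\omega^k}.
\]
Then $\|\varepsilon^{k+1}\|_{k+1,*}^2\leq\frac14\delta_{k+1}^2$ and $\delta_{k+1}^2\leq2Q_k$.
\end{lemma}
\begin{proof}
By~\eqref{e:norms} and~\eqref{e:test}, $\|\varepsilon^{k+1}\|_{k+1,*}^2\leq2\sum_i\tau_i^{k+1}\|e_i^{k+1}\|^2\leq\frac29\delta_{k+1}^2$. For $k=0$, \eqref{e:norms} and~\eqref{e:compact} give $\delta_1^2=\|\bz^1-\bz^0\|_{M_1}^2\leq2\|\omega^1-\omega^0\|_1^2=2Q_0$.

Let $k\geq1$. Fix an agent, omit its index, and write $\tau=\tau_i^{k+1}$ and $\tilde z=\tilde z_i^{k+1}$. Let $\xi^j:=t^j-B(z^j)\in\partial h(z^j)$. By the definition of the predictor and~\eqref{e:r}, there is $\tilde\xi\in\partial h(\tilde z)$ with
\[
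\tilde z=\hat z^k-\tau\bigl(b^k+\rho_kB(z^k)+\rho_k\tilde\xi\bigr),\qquad z^{k+1}=\hat z^k-\tau\bigl(b^k-\rho_kv^k+r^{k+1}-e^{k+1}\bigr).
\]
Subtracting, we obtain
\begin{equation}\label{e:diff}
z^{k+1}-\tilde z-\rho_k\tau(\tilde\xi-\xi^k)=-\tau(r^{k+1}-\rho_kr^k-e^{k+1}).
\end{equation}
Add the subgradient inequalities for $h$ along the cycle $z^k,\tilde z,z^{k+1},z^k$, and then use the monotonicity of $B$. This gives
\[
\ip{\tilde\xi-\xi^k}{z^{k+1}-\tilde z}\leq\ip{\xi^{k+1}-\xi^k}{z^{k+1}-z^k}\leq\ip{t^{k+1}-t^k}{z^{k+1}-z^k}.
\]
Taking squared norms in~\eqref{e:diff} therefore yields
\begin{equation}\label{e:agent}
\tau^{-1}\|z^{k+1}-\tilde z\|^2\leq\tau\|r^{k+1}-\rho_kr^k-e^{k+1}\|^2+2\rho_k\ip{t^{k+1}-t^k}{z^{k+1}-z^k}.
\end{equation}
Now sum over the agents. The inner products add up to $\ip{\gamma^{k+1}-\gamma^k}{\omega^{k+1}-\omega^k}\geq0$, because the terms involving $K$ cancel. With the last inequality in~\eqref{e:norms}, we get $\delta_{k+1}^2\leq Q_k$.
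\end{proof}

For $\omega\in\cH^n\times\cH^n$, define
\[
\cV_k(\omega):=\frac18\|\theta^k\|_{k,*}^2+\frac{k^2}8\|\gamma^k\|_{k,*}^2+k\ip{\gamma^k}{\omega^k-\omega}+\ip{\theta^k}{\omega-\omega^0}.
\]
Note that $\cV_0(\omega)=0$, and that the metric appears only in the first two terms.

\begin{lemma}\label{l:lyap}
For all $\omega$ and all $k\geq0$,
\begin{equation}\label{e:lyap}
\cV_{k+1}(\omega)+\ip{\gamma^{k+1}}{\omega^{k+1}-\omega}+\frac{2k+3}8\|\gamma^{k+1}\|_{k+1,*}^2+\frac{(k+2)^2}{16}\delta_{k+1}^2\leq\cV_k(\omega).
\end{equation}
\end{lemma}
\begin{proof}
Write $\|\cdot\|_*$ for $\|\cdot\|_{k+1,*}$, and let $\eta:=(k+2)\gamma^{k+1}-k\gamma^k=\theta^{k+1}-\theta^k$. We compute $\frac12\ip{\eta}{d^{k+1}}$ in two ways. We have
\[
d^{k+1}=k(\omega^{k+1}-\omega^k)+2(\omega^{k+1}-\omega^0)=(k+2)(\omega^{k+1}-\omega^k)+2(\omega^k-\omega^0).
\]
Pairing the first expression with $\gamma^{k+1}$ and the second with $\gamma^k$ gives
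\begin{align*}
\tfrac12\ip{\eta}{d^{k+1}}={}&\tfrac{k(k+2)}2\ip{\gamma^{k+1}-\gamma^k}{\omega^{k+1}-\omega^k}+(k+2)\ip{\gamma^{k+1}}{\omega^{k+1}-\omega}\\
&-k\ip{\gamma^k}{\omega^k-\omega}+\ip{\theta^{k+1}-\theta^k}{\omega-\omega^0}.
\end{align*}
Next, insert the first equation in~\eqref{e:d}. Apply $2\ip{a-b}{a}_*=\|a\|_*^2-\|b\|_*^2+\|a-b\|_*^2$ to each of the two representations of $\eta$. This gives
\begin{align*}
\tfrac12\ip{\eta}{d^{k+1}}={}&-\tfrac18\bigl(\|\theta^{k+1}\|_*^2-\|\theta^k\|_*^2\bigr)-\tfrac18\bigl((k+2)^2\|\gamma^{k+1}\|_*^2-k^2\|\gamma^k\|_*^2\bigr)\\
&-\tfrac14\|\eta-(k+2)\varepsilon^{k+1}\|_*^2+\tfrac14(k+2)^2\|\varepsilon^{k+1}\|_*^2.
\end{align*}
Equating the two expressions, we find
\begin{multline*}
\cV_{k+1}(\omega)+\ip{\gamma^{k+1}}{\omega^{k+1}-\omega}+\tfrac{2k+3}8\|\gamma^{k+1}\|_*^2+\tfrac{(k+2)^2}4\bigl(Q_k-\|\varepsilon^{k+1}\|_*^2\bigr)\\
=\tfrac18\|\theta^k\|_*^2+\tfrac{k^2}8\|\gamma^k\|_*^2+k\ip{\gamma^k}{\omega^k-\omega}+\ip{\theta^k}{\omega-\omega^0}.
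\end{multline*}
The right-hand side is at most $\cV_k(\omega)$ because $\|\cdot\|_*\leq\|\cdot\|_{k,*}$. Finally, $Q_k-\|\varepsilon^{k+1}\|_*^2\geq\frac14\delta_{k+1}^2$ by Lemma~\ref{l:pred}.
\end{proof}

For the rest of the section, assume that Problem~\ref{p:mi} has a solution and fix a primal-dual solution $\omega^*=(\bz^*,\bu^*)$. Set $R_k:=\|\omega^0-\omega^*\|_k$ and $\Gamma:=\|\gamma^0\|_{0,*}$. For $k\geq1$, define $H_k\geq0$ by
\[
H_k^2:=\|\theta^k\|_{k,*}^2+(k+1)^2\|\gamma^k\|_{k,*}^2+\tfrac12(k+1)^2\delta_k^2.
\]

\begin{proposition}\label{p:est}
For all $k\geq1$:
\begin{enumerate}[label=(\roman*)]
\item $\|\gamma^k\|_{k,*}\leq\dfrac{4R_k}{k+1}$ and $0\leq\ip{\gamma^k}{\omega^k-\omega^*}\leq\dfrac{2R_k^2}{k+1}$;
\item $\|d^k\|_k\leq H_k\leq8\min\{R_k,k\Gamma\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Sum~\eqref{e:lyap} over the first $k$ iterations, keeping the two squared terms only from the last one:
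\begin{equation}\label{e:summed}
\tfrac18H_k^2+k\ip{\gamma^k}{\omega^k-\omega}+\sum_{j=1}^k\ip{\gamma^j}{\omega^j-\omega}\leq\ip{\theta^k}{\omega^0-\omega}.
\end{equation}
Take $\omega=\omega^*$. The inner products on the left are nonnegative by monotonicity. The right-hand side is at most $\|\theta^k\|_{k,*}R_k$. Bounding this by $\frac18\|\theta^k\|_{k,*}^2+2R_k^2$ proves (i), and bounding it by $H_kR_k$ gives $H_k\leq8R_k$.

By~\eqref{e:d}, Lemma~\ref{l:pred} and the Cauchy--Schwarz inequality,
\[
\|d^k\|_k\leq\tfrac12\|\theta^k\|_{k,*}+\tfrac12(k+1)\|\gamma^k\|_{k,*}+\tfrac12(k+1)\delta_k\leq H_k.
\]
Let $\bar H:=\max_{1\leq j\leq k}H_j$. The second equation in~\eqref{e:d} gives $\|\omega^j-\omega^0\|_0\leq\bar H/2$ for $j\leq k$. By monotonicity,
\[
\ip{\gamma^j}{\omega^j-\omega^0}\geq\ip{\gamma^0}{\omega^j-\omega^0}\geq-\Gamma\bar H/2.
\]
Now~\eqref{e:summed}, at index $j$ and with $\omega=\omega^0$, yields $H_j^2\leq8j\Gamma\bar H$ for all $j\leq k$. Hence $\bar H\leq8k\Gamma$.
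\end{proof}

\subsection{Boundedness and last-iterate convergence rates}

Since $R_k$ grows when the stepsizes decrease, Proposition~\ref{p:est} is not yet a rate. Let
\[
\mu_k:=\sum_{i=1}^n\frac1{\tau_i^k},\qquad D:=\max\Bigl\{\frac{R_0}{\sqrt{\mu_0}},\ \max_i\|z_i^0-z^*\|,\ \chi\Gamma\Bigr\}.
\]
The constant $D$ is determined before the run starts, and
\begin{equation}\label{e:Rk}
R_k^2=R_0^2+\sum_i\Bigl(\frac1{\tau_i^k}-\frac1{\tau_i^0}\Bigr)\|z_i^0-z^*\|^2\leq\mu_kD^2.
\end{equation}
To bound the iterates, we follow their average with weights proportional to the inverse stepsizes. A change of weights moves this average by an amount controlled by the consensus error. Once the total weight is too large for that estimate, we freeze the weights and use the bound $H_k\leq8k\Gamma$.

\begin{proposition}\label{p:ball}
For all $i$ and all $k\geq1$, we have $\|z_i^k-z^*\|\leq27D$ and $\|z_i^k-\tilde z_i^k\|\leq8D$.
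\end{proposition}
\begin{proof}
By~\eqref{e:K}, \eqref{e:norms}, \eqref{e:Rk} and Proposition~\ref{p:est}, for all $j\geq1$,
\begin{equation}\label{e:osc}
\max_{i,l}\|z_i^j-z_l^j\|\leq\chi\|\gamma^j\|_{j,*}\leq\min\Bigl\{\frac{4\chi D\sqrt{\mu_j}}{j+1},\,8D\Bigr\}.
\end{equation}
Fix $k\geq1$. Let $\ell$ be the least $j\in\{0,\ldots,k\}$ with $\chi\sqrt{\mu_j}>k$, and let $\ell=k$ if there is no such $j$. For $0\leq j\leq k$, write $j':=\min\{j,\ell\}$ and
\[
\pi_i^j:=\frac1{\mu_{j'}\tau_i^{j'}},\qquad s_i^j:=j(j+1)(z_i^j-z^*).
\]
Each $\pi^j$ is a probability vector, and $s_i^0=0$. If $d_i^j$ denotes the $i$-th primal block of $d^j$, then $s_i^j-s_i^{j-1}=j\bigl(d_i^j+2(z_i^0-z^*)\bigr)$. Therefore
\begin{equation}\label{e:split}
\sum_i\pi_i^ks_i^k=\sum_{j=1}^kj\sum_i\pi_i^j\bigl(d_i^j+2(z_i^0-z^*)\bigr)+\sum_{j=1}^{\ell}\sum_i(\pi_i^j-\pi_i^{j-1})s_i^{j-1}.
\end{equation}

For the first term, convexity, $M_{j'}\preceq M_j$, \eqref{e:norms} and Proposition~\ref{p:est}(ii) give
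\[
\Bigl\|\sum_i\pi_i^jd_i^j\Bigr\|^2\leq\sum_i\pi_i^j\|d_i^j\|^2\leq\frac{2H_j^2}{\mu_{j'}}\leq128D^2.
\]
In the last step we used $H_j\leq8D\sqrt{\mu_j}$ if $j\leq\ell$, and $H_j\leq8k\Gamma\leq8\chi\Gamma\sqrt{\mu_\ell}$ if $j>\ell$. Hence the first term has norm at most $\sum_{j=1}^k14jD=7k(k+1)D$.

The second term vanishes if $\ell=0$. For $1\leq j\leq\ell$, the stepsizes do not increase, so $\pi^j\geq(\mu_{j-1}/\mu_j)\pi^{j-1}$ componentwise. Thus
\[
\pi^j-\pi^{j-1}=(1-\mu_{j-1}/\mu_j)(\pi'-\pi^{j-1})
\]
for some probability vector $\pi'$. By~\eqref{e:osc}, the set $\{s_1^{j-1},\ldots,s_n^{j-1}\}$ has diameter at most $4k\chi D\sqrt{\mu_{j-1}}$, and so does its convex hull. For $0<a\leq b$ we have $(1-a^2/b^2)a\leq\min\{2(b-a),a\}$. Use the first bound for $j<\ell$ and the second for $j=\ell$. The norm of the second term is then at most
\[
4k\chi D\sum_{j=1}^{\ell}\Bigl(1-\frac{\mu_{j-1}}{\mu_j}\Bigr)\sqrt{\mu_{j-1}}\leq12k\chi D\sqrt{\mu_{\ell-1}}\leq12k^2D,
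\]
where the last inequality holds by the choice of $\ell$.

Dividing~\eqref{e:split} by $k(k+1)$ gives $\|\sum_i\pi_i^kz_i^k-z^*\|\leq19D$. Together with~\eqref{e:osc}, this proves the first claim. Applying~\eqref{e:K} to a vector whose only nonzero block is the $i$-th gives $1\leq\chi^2\nu_i$, and hence $2\tau_i^0\leq\chi^2$. Consequently,
\[
\|z_i^k-\tilde z_i^k\|\leq\sqrt{\tau_i^0}\,\delta_k\leq\frac{\chi H_k}{k+1}\leq8\chi\Gamma\leq8D.\qedhere
\]
\end{proof}

Whenever $B_i$ is locally Lipschitz on $X_i$, let $L_i$ be a Lipschitz constant of $B_i$ on $X_i\cap\mathbb B(z^*,102D)$. The algorithm does not use this number.

\begin{proposition}\label{p:cost}
The following assertions hold.
\begin{enumerate}[label=(\roman*)]
\item If $i\in\cI$, then $1/\tau_i^k\leq\max\{1/\tau_i^0,6L_i\}$ for all $k$. In particular, agent $i$ rejects at most $\log_2(1+6\tau_i^0L_i)$ trials during the entire run.
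\item If $i\notin\cI$ and $B_i$ is locally Lipschitz on $X_i$, then each call to Rule B makes $\mathcal O(\kappa_i\log^2\kappa_i)$ trials, where $\kappa_i:=2+4\tau_i^0L_i$ and the implied constant is absolute.
\end{enumerate}
\end{proposition}
\begin{proof}
We omit the index $i$.

(i) Suppose that $\tau:=\tau^{k+1}<\tau^k$, so that the trial with $2\tau$ was rejected. It suffices to show that $6\tau L>1$. Assume the contrary. By Proposition~\ref{p:ball}, $\hat z^k$ and $z(\tau)$ lie in $\mathbb B(z^*,27D)$, and $\tilde z(\tau)\in\mathbb B(z^*,35D)$. Recall that $\tilde z(\tau)=J_{\tau\tilde C}(\hat z^k)$. By~\eqref{e:res},
\[
\|\tilde z(2\tau)-\tilde z(\tau)\|\leq\|\hat z^k-\tilde z(\tau)\|\leq62D,
\]
so $\tilde z(2\tau)\in\mathbb B(z^*,97D)$. Nonexpansiveness, and~\eqref{e:res} for the operator $A+c^k+B(\tilde z(\tau))$, then give
\[
\|z(2\tau)-z(\tau)\|\leq2\tau\|B(\tilde z(2\tau))-B(\tilde z(\tau))\|+\|\hat z^k-z(\tau)\|\leq21D+54D.
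\]
Both points of the rejected trial thus lie in $X\cap\mathbb B(z^*,102D)$. Since $3(2\tau)L\leq1$, that trial satisfies~\eqref{e:test}, a contradiction.

(ii) We use the notation of Lemma~\ref{l:wd}, with $\tau=\tau^0$. At the returned trial, \eqref{e:sm}, \eqref{e:test} and Proposition~\ref{p:ball} give $\|z^{k+1}-z^\dagger\|\leq3D$. Hence $\|z^\dagger-z^*\|\leq30D$ and $\Delta\leq11D$, so $B$ is $L$-Lipschitz on $X\cap\mathbb B(z^\dagger,2\Delta)$. Since $z^\dagger=J_{\lambda C}(z^\dagger-\lambda B(z^\dagger))$, a trial with $2\lambda L\leq1$ has $\|z-z^\dagger\|\leq\frac32\Delta$, and so it satisfies~\eqref{e:inner}. Therefore $\lambda\geq\tau/\kappa$ at all trials, and each $w$ is used in at most $1+\log_2\kappa$ of them. At an update preceded by $m$ other updates, \eqref{e:inner} and~\eqref{e:fejer} give
\[
\Delta/4<\tau\|e\|\leq\tfrac32\kappa\|z-w\|\leq\sqrt3\,\kappa(1+1/\kappa)^{-m/2}\Delta.
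\]
As $(1+1/\kappa)^\kappa\geq2$, this forces $m<\kappa\log_2(48\kappa^2)$.
\end{proof}

By~\eqref{e:Rk} and Proposition~\ref{p:cost}(i), we have $R_k\leq R$ and $\mu_k\leq\mu$ for all $k$, where
\begin{equation}\label{e:R}
R^2:=R_0^2+6\sum_{i\in\cI}L_i\|z_i^0-z^*\|^2,\qquad\mu:=\mu_0+6\sum_{i\in\cI}L_i.
\end{equation}
Also, $R_0^2\leq2\sum_i\|z_i^0-z^*\|^2/\tau_i^0+2\|\bu^*\|^2$.

\begin{theorem}\label{t:mi}
Suppose that Problem~\ref{p:mi} has a solution. Then the sequence $(\omega^k)$ generated by Algorithm~1 converges to a primal-dual solution. The residuals $\gamma^N\in G(\omega^N)$ satisfy $\|\gamma^N\|=o(1/N)$ and, for all $N\geq1$,
\[
\|\gamma^N\|_{N,*}\leq\frac{4R}{N+1},\qquad0\leq\ip{\gamma^N}{\omega^N-\omega^*}\leq\frac{2R^2}{N+1}.
\]
\end{theorem}
\begin{proof}
The displayed bounds follow from Proposition~\ref{p:est}(i) and $R_N\leq R$.

By Proposition~\ref{p:cost}(i), there are $k_0\geq1$ and $P$ such that $P_k=P$ for all $k\geq k_0$. Since $H_k\leq8R$, the sequences $(k\gamma^k)$ and $(\sigma^k)$ are bounded, and so is $(\omega^k)$ by~\eqref{e:d}. We also have $\cV_k(\omega^*)\geq-2R^2$. Thus Lemmas~\ref{l:pred} and~\ref{l:lyap} show that $(\cV_k(\omega^*))$ converges and
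\begin{equation}\label{e:summable}
\sum_kk\|\gamma^k\|^2<\infty,\qquad\sum_kk^2\|\varepsilon^k\|^2<\infty.
\end{equation}
In particular, $\sum_k\|\varepsilon^k\|<\infty$.

Define the bounded sequences $\alpha^k:=\omega^0-\frac14P^{-1}\sigma^k$ and $\zeta^k:=\omega^k-\alpha^k$. For $k\geq k_0$, equation~\eqref{e:compact} and the definition of $\sigma^k$ give
\[
\rho_k\zeta^k=\zeta^{k+1}+P^{-1}\bigl(\tfrac34\gamma^{k+1}-\varepsilon^{k+1}\bigr),\qquad\alpha^k=\alpha^{k+1}+\tfrac14P^{-1}\gamma^{k+1}.
\]
It follows that
\begin{align}
\rho_k^2\|\zeta^k\|_P^2&\geq\|\zeta^{k+1}\|_P^2+\tfrac32\ip{\gamma^{k+1}}{\zeta^{k+1}}-2\|\varepsilon^{k+1}\|\|\zeta^{k+1}\|,\label{e:zeta}\\
3\|\alpha^k-\omega^*\|_P^2&\geq3\|\alpha^{k+1}-\omega^*\|_P^2+\tfrac32\ip{\gamma^{k+1}}{\alpha^{k+1}-\omega^*}.\notag
\end{align}
The two inner products add up to $\ip{\gamma^{k+1}}{\omega^{k+1}-\omega^*}\geq0$. Hence $U_k:=\|\zeta^k\|_P^2+3\|\alpha^k-\omega^*\|_P^2$ satisfies
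\[
U_{k+1}+(1-\rho_k^2)\|\zeta^k\|_P^2\leq U_k+2\|\varepsilon^{k+1}\|\|\zeta^{k+1}\|.
\]
So $(U_k)$ converges and $\sum_k\|\zeta^k\|^2/k<\infty$. With~\eqref{e:summable}, the Cauchy--Schwarz inequality gives $\sum_k\|\gamma^k\|\|\zeta^k\|<\infty$. Then~\eqref{e:zeta} shows that $(\|\zeta^k\|_P)$ converges, and its limit must be $0$.

Consequently $\|\alpha^k-\omega^*\|_P$ and $\|\omega^k-\omega^*\|_P$ converge, and this holds for every primal-dual solution $\omega^*$. Since $\gamma^k\to0$ and $G$ has a closed graph, any cluster point of $(\omega^k)$ is a primal-dual solution. Taking it as $\omega^*$ shows that the whole sequence converges to it.

Finally, expanding $\theta^k=k\gamma^k+\sigma^k$ gives, for $k\geq k_0$,
\[
\cV_k(\omega^*)=\tfrac14k^2\|\gamma^k\|_{P^{-1}}^2+\ip{k\gamma^k}{\zeta^k}+2\|\alpha^k-\omega^*\|_P^2-2\|\omega^0-\omega^*\|_P^2.
\]
The left-hand side and the last three terms converge, so $k^2\|\gamma^k\|_{P^{-1}}^2$ converges. Its limit is $0$ by~\eqref{e:summable}.
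\end{proof}

\begin{remark}[General maximally monotone operators]
For $i\in\cI$, the operator $A_i$ need not be a subdifferential. Suppose that the agent can project onto a closed convex set $Y\supseteq\dom A_i$ on which $B_i$ is defined and locally Lipschitz, for instance $Y=\cH$. For $k\geq1$, take as predictor the projection of $\hat z_i^k-\tau(b_i^k+\rho_kt_i^k)$ onto $Y$. Nonexpansiveness of the projection gives $\|z_i^{k+1}-\tilde z_i^{k+1}\|\leq\tau_i^{k+1}\|r_i^{k+1}-\rho_kr_i^k-e_i^{k+1}\|$, which implies~\eqref{e:agent}. This predictor also equals $J_{\tau\tilde C}(\hat z_i^k)$ with $\tilde C=N_Y+b_i^k+\rho_kt_i^k$. No other property of the predictor was used, so Theorem~\ref{t:mi} holds with $Y$ in place of $X_i$ in the definition of $L_i$.
\end{remark}

\section{Distributed anchored algorithm for min-max problems}\label{s:mm}

It remains to choose $K$ so that Step 1 respects the network.

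\begin{definition}[Mixing matrix]
A \emph{mixing matrix} of a connected undirected graph on $\{1,\ldots,n\}$ is a symmetric matrix $W\preceq I$ such that $\ker(I-W)$ consists of the constant vectors and $W_{ij}=0$ whenever $i\neq j$ are not adjacent.
\end{definition}

As in~\cite{ADTT}, the variables $x$ and $y$ may use different graphs, with mixing matrices $W_1$ and $W_2$. For $\bz=(\bx,\by)$, set
\begin{equation}\label{e:choice}
K\bz:=\bigl((I-W_1)^{1/2}\bx,\,(I-W_2)^{1/2}\by\bigr),\qquad\nu_i:=\max_{m\in\{1,2\}}\sum_{j=1}^n|(I-W_m)_{ij}|.
\end{equation}
Then $K$ is self-adjoint and $\ker K=\cD$. The first inequality in~\eqref{e:K} follows from symmetry and $2|\ip{x_i}{x_j}|\leq\|x_i\|^2+\|x_j\|^2$. If the weights are nonnegative, then $\nu_i\leq2$, so $\tau_i^0=1/4$ is admissible on every network.

The algorithm uses only $K^2\bz=((I-W_1)\bx,(I-W_2)\by)$. In iteration $k$, agent $i$ therefore sends the single vector $\hat z_i^k+\beta_k\sum_{j=1}^kz_i^j$ to its neighbours, and all its other operations are local. In particular, $J_{\tau A_i}=(\prox_{\tau f_i},\prox_{\tau g_i})$, and one such step from any point supplies $z_i^0\in\dom A_i$.

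Let $\Phi(\bx,\by):=\sum_i\bigl(f_i(x_i)+\phi_i(x_i,y_i)-g_i(y_i)\bigr)$. We use the consensus-penalised gap of~\cite{ADTT},
\[
\cG(\bz;\bz^*,\bu^*):=\Phi(\bx,\by^*)-\Phi(\bx^*,\by)+\ip{K\bz}{\bu^*}.
\]

\begin{theorem}\label{t:main}
Suppose that Problem~\ref{p:mm} has a solution and that~\eqref{e:sum} holds. Run Algorithm~1 with~\eqref{e:inst} and~\eqref{e:choice}. Let any set $\cI$ of agents with locally Lipschitz gradients use Rule A, and let the others use Rule B. Let $(\bz^*,\bu^*)$ be any primal-dual solution, with $R$ and $\mu$ as in~\eqref{e:R}. Then the following assertions hold.
\begin{enumerate}[label=(\roman*)]
\item The sequences $(x_i^k,y_i^k)$, $i=1,\ldots,n$, converge to a common solution of Problem~\ref{p:mm}.
\item After $N\geq1$ communication rounds,
\begin{gather*}
\|K\bz^N\|\leq\frac{4R}{N+1},\qquad\dist\Bigl(0,\sum_{i=1}^nT_i(z_i^N)\Bigr)\leq\frac{4R\sqrt\mu}{N+1},\\
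0\leq\cG(\bz^N;\bz^*,\bu^*)\leq\frac{2R^2}{N+1},\qquad\bigl|\Phi(\bx^N,\by^*)-\Phi(\bx^*,\by^N)\bigr|\leq\frac{2R^2+4R\|\bu^*\|}{N+1}.
\end{gather*}
If $\cI$ is empty, then $R=R_0$ and $\mu=\mu_0$.
\item The four quantities in (ii) are $o(1/N)$.
\item In $N$ rounds, an agent $i\in\cI$ evaluates its gradient and each of its proximity operators at most $2N+2\log_2(1+6\tau_i^0L_i)$ times. An agent $i\notin\cI$ makes finitely many evaluations, and $\mathcal O(N\kappa_i\log^2\kappa_i)$ of them if its gradient is locally Lipschitz.
\end{enumerate}
\end{theorem}
\begin{proof}
Assertion (i) follows from Section~\ref{s:ref} and Theorem~\ref{t:mi}.

For (ii) and (iii), inequality~\eqref{e:norms} gives $\|K\bz^N\|\leq\|\gamma^N\|_{N,*}$. Since $\bv^N\in\range K=\cD^\perp$, we have
\[
\Bigl\|\sum_it_i^N\Bigr\|=\Bigl\|\sum_ir_i^N\Bigr\|\leq\sqrt{\mu_N}\,\|\br^N\|_{M_N^{-1}}\leq\sqrt\mu\,\|\gamma^N\|_{N,*},
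\]
where $t_i^N\in T_i(z_i^N)$. By convexity and concavity, for $\bt\in T(\bz)$ and $\bz'=(\bx',\by')\in\dom T$,
\[
\Phi(\bx,\by')-\Phi(\bx',\by)\leq\ip{\bt}{\bz-\bz'}.
\]
Apply this with $(\bz,\bt,\bz')=(\bz^*,-K\bu^*,\bz^N)$ and with $(\bz,\bt,\bz')=(\bz^N,\bt^N,\bz^*)$. Since $K\bz^*=0$, we obtain
\[
0\leq\cG(\bz^N;\bz^*,\bu^*)\leq\ip{\bt^N}{\bz^N-\bz^*}+\ip{K\bz^N}{\bu^*}=\ip{\gamma^N}{\omega^N-\omega^*}.
\]
The fourth quantity is at most $\cG(\bz^N;\bz^*,\bu^*)+\|K\bz^N\|\|\bu^*\|$. Both assertions now follow from Theorem~\ref{t:mi} and the boundedness of $(\omega^N)$.

A trial of Rule A uses at most two resolvents and two new values of $B_i$, since $B_i(z_i^k)$ is known from the previous iteration. Hence (iv) follows from Lemma~\ref{l:wd} and Proposition~\ref{p:cost}.
\end{proof}

No amount of local computation improves the first bound in (ii) by more than a constant factor. The proof uses the familiar observation that information crosses a path one edge per round; cf.~\cite{Sca}.

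\begin{proposition}\label{p:lower}
Let $N\geq1$. Consider any deterministic method whose output $z_i^N$ at agent $i$ lies in $\dom f_i\times\dom g_i$ and depends only on the network and on the functions and initial points of the agents within distance $N$ of $i$. There is an instance satisfying the hypotheses of Theorem~\ref{t:main} on which
\[
\|K\bz^N\|\geq\frac{R}{2\sqrt2\,(N+1)}>0.
\]
\end{proposition}
\begin{proof}
Take the path on $n=N+2$ agents, with Laplacian $\mathcal L$, and let $W_1=W_2=I-\mathcal L/4$. Then $\nu_i\leq1$, and we take $\tau_i^0=1/2$. Let $p=q=1$ and $s\in\{-1,1\}$. Let $f_1$ be the indicator function of $\{s\}$ and let $z_1^0=(s,0)$. All other functions and initial points are zero. With $z^*=(s,0)$, $\bu^*=0$ and $L_i=0$, we have $R^2=R_0^2=2(N+1)$.

The output satisfies $x_1^N=s$, while $x_n^N$ does not depend on $s$. Hence $|x_1^N-x_n^N|\geq1$ for one of the two signs. For that sign,
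\[
\|K\bz^N\|^2\geq\frac14\sum_{i=1}^{N+1}(x_{i+1}^N-x_i^N)^2\geq\frac1{4(N+1)}=\frac{R^2}{8(N+1)^2}.\qedhere
\]
\end{proof}

This instance depends on $N$, so it is consistent with the $o(1/N)$ rate on each fixed instance.

\section{Concluding remarks}\label{s:end}

Agents that never compare their stepsizes can solve Problem~\ref{p:mm} with $o(1/N)$ last-iterate rates and a worst-case consensus error of optimal order. Under the assumptions of~\cite{ADTT}, this takes one exchange and two proximal-gradient steps per iteration, apart from a bounded number of rejected trials.

Some limitations remain. Rule A never increases a stepsize. The moduli $L_i$ are measured on a ball whose radius depends on the network and on the initial residual, and we have not optimised its numerical constant. For gradients that are only continuous, we bound the number of communication rounds but not the length of the local loop. Lastly, the network is fixed, undirected and synchronous. We do not know whether the same explicit bounds, together with convergence of the iterates, hold for private stepsizes that are also allowed to grow.

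\begin{thebibliography}{99}\small
\bibitem{ACS} J.~K. Alcala, Y.~T. Chow and M.~Sunkula. Moving anchor extragradient methods for smooth structured minimax problems. arXiv:2308.12359, 2023.
\bibitem{ALN} M.~M. Alves, D.~A. Lorenz and E.~Naldi. A general framework for inexact splitting algorithms with relative errors and applications to Chambolle--Pock and Davis--Yin methods. arXiv:2407.05893, 2024.
\bibitem{ABGR} F.~Atenas, L.~Brice\~no-Arias, P.~Guerrero and F.~Rold\'an. Primal-dual line search for splitting algorithms beyond Lipschitz continuity. arXiv:2611.37894, 2026.
\bibitem{ADT} F.~Atenas, M.~N. Dao and M.~K. Tam. A distributed proximal splitting method with linesearch for locally Lipschitz gradients. \emph{J. Global Optim.}, 2025.
\bibitem{ADTT} F.~Atenas, M.~N. Dao, M.~K. Tam and D.~Torregrosa-Bel\'en. Primal-dual forward-reflected splitting with linesearch for distributed min-max problems under local Lipschitz smoothness. arXiv:2610.23518, 2026.
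\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.
\bibitem{BCN} R.~I. Bo\c{t}, E.~R. Csetnek and D.-K. Nguyen. Fast optimistic gradient descent ascent (OGDA) method in continuous and discrete time. \emph{Found. Comput. Math.}, 25, 2025.
\bibitem{COZ} Y.~Cai, A.~Oikonomou and W.~Zheng. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. In \emph{ICML}, 2024.
\bibitem{CKS} X.~Chen, I.~Kuruzov and G.~Scutari. Adaptive decentralized composite optimization via three-operator splitting. arXiv:2602.17545, 2026.
\bibitem{DHS} J.~Duchi, E.~Hazan and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.}, 12:2121--2159, 2011.
\bibitem{Hal} B.~Halpern. Fixed points of nonexpanding maps. \emph{Bull. Amer. Math. Soc.}, 73:957--961, 1967.
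\bibitem{HY} B.~He and X.~Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. \emph{SIAM J. Imaging Sci.}, 5:119--149, 2012.
\bibitem{JY} R.~Jiang and T.~Yoon. Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.
\bibitem{Kor} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonom. i Mat. Metody}, 12:747--756, 1976.
\bibitem{LLZ} G.~Lan, S.~Lee and Y.~Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. \emph{Math. Program.}, 180:237--284, 2020.
\bibitem{MT} Y.~Malitsky and M.~K. Tam. A first-order algorithm for decentralised min-max problems. arXiv:2308.11876, 2023.
\bibitem{Nes} Y.~Nesterov. Primal-dual subgradient methods for convex problems. \emph{Math. Program.}, 120:221--259, 2009.
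\bibitem{NNT} N.~Nguyen-Trung, I.~Necoara and Q.~Tran-Dinh. Distributed fast fixed-point algorithms for composite monotone inclusions over networks. arXiv:2609.14953, 2026.
\bibitem{PC} T.~Pock and A.~Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. In \emph{ICCV}, 2011.
\bibitem{PTT} Y.~Pu, M.~K. Tam and L.~Timms. A fast proximal-gradient algorithm for decentralised optimisation. arXiv:2611.13521, 2026.
\bibitem{Roc} R.~T. Rockafellar. On the maximality of sums of nonlinear monotone operators. \emph{Trans. Amer. Math. Soc.}, 149:75--88, 1970.
\bibitem{Sca} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In \emph{ICML}, 2017.
\bibitem{Soe} S.~Soe. An adaptive primal--dual algorithm with an application to distributed convex optimisation. arXiv:2612.10517, 2026.
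\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.}, 7:323--345, 1999.
\bibitem{SZZ} D.~Sun, L.~Zhang and W.~Zhao. Convergence analysis of the restarted moving-anchored extra-gradient method in the absence of local Lipschitz continuity. arXiv:2607.07585, 2026.
\bibitem{TTZ} M.~K. Tam, L.~Timms and L.~Zhang. A decentralised forward-backward-type algorithm with network-independent heterogeneous agent step sizes. arXiv:2512.12502, 2025.
\bibitem{TD} Q.~Tran-Dinh. Sublinear convergence rates of extragradient-type methods: a survey on classical and recent developments. arXiv:2303.17192, 2023.
\bibitem{Tse} P.~Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.}, 38:431--446, 2000.
\bibitem{YR} T.~Yoon and E.~K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $\mathcal O(1/k^2)$ rate on squared gradient norm. In \emph{ICML}, 2021.
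\bibitem{YZ} Y.-X. Yuan and Y.~Zhang. Symplectic extra-gradient type method for solving general non-monotone inclusion problem. arXiv:2406.10793, 2024.
\end{thebibliography}

\end{document}
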